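\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Network Widths in Fr\'echet Metrics:\\
Barron Spaces, Paley--Wiener Spaces, and Sub-Nyquist Expansions}
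\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear operator with a symbol can be learned by approximating that symbol,
and the natural error measure is then a Fr\'echet metric. Abdeljawad and
Dittrich gave a sufficient network width for a prescribed error in such a
metric, under growth conditions on the semi-norms. We remove these conditions
and give a width that is both sufficient and, up to a constant factor in the
error, necessary. We then compute it for the exponential spectral Barron space
with weight $e^{c|\xi|^\beta}$, $0<\beta<1$, on the unit cube, with the Sobolev
norms as semi-norms. In every dimension $d\ge3$, the least number of cosine
neurons that guarantees error $\eps$ is
\[
 \frac{1+o(1)}{d+2}\,\frac{\operatorname{vol}(B^d)}{(2\pi)^d}
 \left(\frac{\log_2(1/\eps)\,\ln\ln(1/\eps)}{c\beta}\right)^{d/\beta}.
\]
This is smaller by the factor $(d+2)/2$ than what prescribed frequencies
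require. The upper bound comes from exact Fourier expansions whose frequencies
have density below the Nyquist density. The lower bound allows arbitrary
weights. We also find the exact order of the width for all $d\ge1$ and
$\beta>0$, and the optimal dimension-independent width for bandlimited functions.
\end{abstract}

\noindent\emph{Keywords:} Neural Networks, Approximation Rates, Symbol
Approximation, Barron Spaces, Fr\'echet Spaces, Lower Bounds

\noindent\emph{2020 MSC:} 41A25, 41A46, 41A65, 42C15, 68T07

\section{Introduction}\label{sec:intro}

Operator learning replaces a map between function spaces by a neural network
\cite{CC,Kov}. If the operator is a Fourier multiplier or a pseudodifferential
operator, one may learn its symbol instead. Spaces of symbols are topologized
by infinitely many semi-norms $p_0,p_1,\dots$, usually one for each order of
differentiation. The error is therefore measured by
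\begin{equation}\label{eq:metric}
 d_\V(u):=\sum_{k=0}^\infty 2^{-k}\frac{p_k(u)}{1+p_k(u)} .
\end{equation}
Neural networks in connection with metrics of this type appear in the work of
Benth, Detering and Galimberti \cite{BDG} and of Korolev \cite{Ko}.

For a single norm, approximation rates for shallow networks go back to Barron
\cite{Ba}. Siegel and Xu \cite{SX} found the optimal order for cosine networks
on spectral Barron spaces with polynomial weights. For the weight
$e^{c|\xi|^\beta}$ with $0<\beta<1$, they proved an error bound
$Ce^{-c'N^{\beta/d}}$ in each fixed Sobolev norm, where $N$ is the width and
$C,c'$ are unspecified.

Abdeljawad and Dittrich \cite{AD} showed how to pass from such rates to the
metric \eqref{eq:metric}. Their main theorem \cite[Theorem 3.1]{AD} assumes
$p_k\le M_\ell p_\ell$ for $k\le\ell$. It obtains the error $\eps$ by making
the error in $p_\ell$ of order $\eps/M_\ell$, where
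$\ell\approx\log_2(1/\eps)$. Its principal application \cite[Corollary 3.3]{AD}
is the sufficient width
\begin{equation}\label{eq:old}
 \Big(c_\ell^{-1}\ln\big(2^\ell C_\ell\|f\|_{\mathcal B_{\beta,c}}\big)\Big)^{d/\beta}
\end{equation}
for the exponential spectral Barron space. Here $c_\ell$ and $C_\ell$ are the
constants of Siegel and Xu for the norm $H^\ell$. They depend on $\eps$ through
$\ell$, so \eqref{eq:old} does not determine how the width grows as
$\eps\to0$. No necessary width is given in \cite{AD}, and we know of no later
work that supplies one.

Our first result, Theorem~\ref{thm:abstract}, is a two-sided version of their
theorem for arbitrary semi-norms. It contains both general theorems of
\cite{AD}, and it can give much smaller widths. For functions of bandwidth
$\Omega>2$ it yields the optimal dimension-independent width
$\eps^{-2\log_2\Omega}$. The earlier theorem cannot give less than
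$\eps^{-2-2\log_2\Omega}$ there.

Our second and main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by
the asymptotic formula in the abstract. Its constant has a simple meaning. A
neuron has $d+2$ real parameters, and for $d\ge3$ each of them captures one
degree of freedom of the target, even in the worst case and with bounded outer
weights. As a by-product we determine the optimal exponent $c'$ in the theorem
of Siegel and Xu. Their proof expands the target over a shifted lattice whose
density exceeds the Nyquist density $(2\pi)^{-d}$. By Landau's theorem
\cite{La}, stable expansions with fixed frequencies cannot go below this
density. We show that any density above $\frac2{d+2}(2\pi)^{-d}$ suffices if
each frequency may move by a bounded amount.

Several ideas in the proofs come from earlier work. We perturb a representation
of the zero function at which the derivative with respect to the parameters is
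surjective. In finite dimensions this is the principle of \emph{regular
decompositions of zero}, with which Buczy\'nski and Micha{\l}ek \cite{BM}
determined the asymptotic maximal rank of three-way tensors. Our contribution is
an explicit infinite decomposition with real frequencies and optimal density,
together with estimates that are local in frequency. Its linear part is a form
of multichannel sampling in the sense of Papoulis \cite{Pa}. The lower bound
follows Warren's method of counting sign patterns \cite{Wa}; see Maiorov and
Meir \cite{MM} for lower bounds of this kind for dictionaries.

The leading constant remains open for $d\le2$, where our two bounds differ by
the factors $3/2$ (for $d=1$) and $4/3$ (for $d=2$). For $\beta\ge1$ we
determine only the order.

Section~\ref{sec:prelim} fixes the notation and states the results that we
quote. Section~\ref{sec:abstract} contains the general theorem and its
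application to bandlimited functions. Section~\ref{sec:barron} treats the
exponential spectral Barron space with $\beta<1$, and
Appendix~\ref{app:analytic} treats $\beta\ge1$.

\section{Preliminaries}\label{sec:prelim}

We write $e_\xi(x):=e^{i\xi\cdot x}$ and normalize the Fourier transform by
\[
 \hat u(\xi)=(2\pi)^{-d}\int_{\R^d}u(x)e^{-i\xi\cdot x}\dd x,
 \qquad\text{so that}\qquad
 u=\int\hat u(\xi)e_\xi\dd\xi,\quad \widehat{uv}=\hat u*\hat v .
\]
The function $u^*(x):=\overline{u(-x)}$ has Fourier transform
$\overline{\hat u}$. The Euclidean unit ball is $B^d$, and
$V_d:=\operatorname{vol}(B^d)/(2\pi)^d$. The domain is $\U=[0,1]^d$. All classes
below are compatible with translations, so we translate $\U$ when convenient.

\subsection{Function Spaces}

Except in Theorem~\ref{thm:abstract} and Remark~\ref{rem:compare}, we take
$\V=C^\infty(\U)$ with the Sobolev norms
$p_k(u)^2=\sum_{|\alpha|\le k}\|\partial^\alpha u\|_{L^2(\U)}^2$. By the
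multinomial theorem,
\begin{equation}\label{eq:atom}
 p_k(e_\xi)\le\sum_{j=0}^k|\xi|^j\le(1+|\xi|)^k .
\end{equation}

\begin{definition}[Exponential Spectral Barron Space \cite{SX,AD}]
Let $\beta,c>0$ and $\omega(\xi):=e^{c|\xi|^\beta}$. The space
$\mathcal B_{\beta,c}(\U)$ consists of all $f:\U\to\R$ with
\[
 \|f\|_{\mathcal B_{\beta,c}}
 :=\inf\Big\{\int\omega|\hat f_e|\dd\xi:\ f_e\in L^1(\R^d),\ f_e|_\U=f\Big\}<\infty .
\]
Its closed unit ball is denoted by $\K_{\beta,c}$.
\end{definition}

This norm differs from the one in \cite{AD} by the factor $(2\pi)^{d/2}$. Our
asymptotic results and their proofs hold for a ball of any fixed radius, so the
factor plays no role. For $\beta\le1$ we have
$\omega(\xi+\zeta)\le\omega(\xi)\omega(\zeta)$.

\subsection{Gevrey Cutoff Functions}

Given $0<\tau<1$, put $\kappa(\xi):=e^{-|\xi|^\tau}$ and fix $s\in(1,1/\tau)$.
Let $\D$ be the class of compactly supported Gevrey functions of order $s$. We
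use the following standard facts \cite[Chapter 1]{Ro}. The class $\D$ is closed
under products, convolutions, the map $u\mapsto u^*$ and multiplication by
polynomials. It contains real cutoff functions, and partitions of unity
subordinate to any finite open cover of a compact set. Every $\varphi\in\D$
satisfies $|\hat\varphi(\xi)|\le Ce^{-a|\xi|^{1/s}}$ for some $a,C>0$. Hence
\begin{equation}\label{eq:gevrey}
 |\partial^\alpha\hat\varphi|\le C_{\varphi,\alpha}\,\kappa^2
 \qquad\text{for all }\varphi\in\D\text{ and all multi-indices }\alpha .
\end{equation}

\subsection{Approximation with Shallow Networks}

The cosine networks of width $N$ are
\[
 \Sigma_{N,M}:=\Big\{\sum_{n=1}^Na_n\cos(w_n\cdot x+b_n):\
 w_n\in\R^d,\ a_n,b_n\in\R,\ \sum_{n=1}^N|a_n|\le M\Big\},
\]
and $\Sigma_N:=\Sigma_{N,\infty}$. In \cite{AD,SX} a neuron is written as a
complex exponential. The real part of such a neuron is one cosine, and a cosine
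is a sum of two exponentials. Thus our lower bounds hold unchanged in that
convention, and our upper bounds hold with $N$ doubled.

\begin{definition}[Minimal Width]
For $\K\subset\V$ and approximation classes
$\Sigma_1\subset\Sigma_2\subset\dots\subset\V$, let
\[
 N(\eps;\K):=\min\Big\{N:\ \sup_{f\in\K}\inf_{g\in\Sigma_N}d_\V(f-g)\le\eps\Big\},
 \qquad\min\emptyset:=\infty .
\]
\end{definition}

\begin{proposition}[{Sign Patterns \cite{Wa}, \cite[Corollary 2.1]{GJ}}]\label{prop:warren}
Let $J\ge P\ge1$. Then $J$ real polynomials of degree at most $r\ge1$ on $\R^P$
take at most $(8erJ/P)^P$ sign patterns in $\{-1,0,1\}^J$.
\end{proposition}

\section{Fr\'echet-Approximation with Semi-Norms of Arbitrary Growth}\label{sec:abstract}

An error $2^{-\ell}$ in the metric \eqref{eq:metric} leaves room for an error of
order $2^{k-\ell}$ in $p_k$. In particular, the last relevant semi-norm only has
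to be bounded. This suggests the semi-norms
\[
 Q_\ell:=\sum_{k=0}^\ell2^{\ell-k}p_k .
\]

\begin{theorem}[Necessary and Sufficient Width]\label{thm:abstract}
Let $\{p_k\}_{k\ge0}$ be any separating sequence of semi-norms on a vector space
$\V$. Let $\K$ and $\Sigma_1\subset\Sigma_2\subset\cdots$ be nonempty subsets of
$\V$, and put
\[
 \mathcal E_\ell(N):=\sup_{f\in\K}\inf_{g\in\Sigma_N}Q_\ell(f-g),
 \qquad n_\ell(\K):=\min\{N:\mathcal E_\ell(N)\le1\}.
\]
Then, for all $\ell\ge0$ and $N\ge1$,
\begin{equation}\label{eq:twosided}
 2^{-\ell}\frac{\mathcal E_\ell(N)}{1+\mathcal E_\ell(N)}
 \le\sup_{f\in\K}\inf_{g\in\Sigma_N}d_\V(f-g)
 \le2^{-\ell}\big(1+\mathcal E_\ell(N)\big),
\end{equation}
where the fraction is read as $1$ if $\mathcal E_\ell(N)=\infty$. Consequently,
for $0<\eps\le1/4$,
\[
 n_{\ell_\eps-3}(\K)\le N(\eps;\K)\le n_{\ell_\eps}(\K)
 \qquad\text{with}\qquad\ell_\eps:=\lceil\log_2(1/\eps)\rceil+1 .
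\]
\end{theorem}

The proof is elementary and, as in \cite{AD}, cuts the series at the index
$\ell$. Keeping the weights of the first $\ell+1$ terms is what makes the
estimate reversible.

\begin{proof}
For $k\le\ell$ we have $0\le p_k\le Q_\ell$. The terms of \eqref{eq:metric} with
$k>\ell$ add up to at most $2^{-\ell}$. Therefore
\[
 2^{-\ell}\frac{Q_\ell(u)}{1+Q_\ell(u)}
 =\sum_{k=0}^\ell\frac{2^{-k}p_k(u)}{1+Q_\ell(u)}
 \le d_\V(u)\le2^{-\ell}Q_\ell(u)+2^{-\ell}.
\]
Both bounds are continuous increasing functions of $Q_\ell(u)$, which gives
\eqref{eq:twosided}. Next, $2^{1-\ell_\eps}\le\eps<2^{2-\ell_\eps}$. If
$\mathcal E_{\ell_\eps}(N)\le1$, the error is at most $\eps$ by the upper bound.
If the error is at most $\eps$, the lower bound with $\ell=\ell_\eps-3$ gives
$\mathcal E_\ell(N)/(1+\mathcal E_\ell(N))<1/2$, that is,
$\mathcal E_\ell(N)<1$.
\end{proof}

\begin{remark}\label{rem:compare}
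Take $\K=\{f\}$. The hypotheses of \cite[Theorem 3.1]{AD} are
$p_k\le M_\ell p_\ell$ for $k\le\ell$ and
$\inf_{g\in\Sigma_N}p_\ell(f-g)\le C_fr_\ell(N)$. They imply
$\mathcal E_\ell(N)\le2^{\ell+1}M_\ell C_fr_\ell(N)$. The hypotheses of
\cite[Theorem 4.1]{AD} imply the same bound with the rate for $p_0$ in place of
$r_\ell$. Solving for $N$ recovers both theorems. The widths printed there have
$2^\ell$ instead of $2^{\ell+1}$, because a factor $2-2^{-\ell}$ is dropped in
the proof.
\end{remark}

\subsection{Approximation of Bandlimited Functions}

Let $\mathcal P^d_\Omega$ consist of the functions $\re\int e_\xi\dd\mu(\xi)$ on
$\U$, where $\mu$ is a complex measure on $\{|\xi|\le\Omega\}$ of total
variation at most one.

\begin{corollary}[Optimal Dimension-Independent Width]\label{cor:pw}
As $\eps\to0$, with constants that depend only on $\Omega>0$,
\[
 \sup_{d\ge1}N(\eps;\mathcal P^d_\Omega)\asymp
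 \begin{cases}
 \eps^{-2},&\Omega<2,\\
 \eps^{-2}\ln^2(1/\eps),&\Omega=2,\\
 \eps^{-2\log_2\Omega},&\Omega>2.
 \end{cases}
\]
\end{corollary}

\begin{proof}
Put $S_\ell:=\sum_{k\le\ell}2^{\ell-k}\Omega^k$. By
Theorem~\ref{thm:abstract} it suffices to show that
$\sup_dn_\ell(\mathcal P^d_\Omega)\asymp S_\ell^2$.

For the upper bound we use Maurey's sampling argument, as in \cite{Ba}. Each
$f\in\mathcal P^d_\Omega$ is the expectation of a random neuron
$a\cos(\xi\cdot x+b)$ with $|a|\le1$ and $|\xi|\le\Omega$. Let $g$ be the mean of
$N$ independent copies. The norms $p_k$ are Hilbertian, so \eqref{eq:atom} gives
$\mathbb E\,p_k(f-g)\le N^{-1/2}\sum_{j\le k}\Omega^j$. Summing over $k$ yields
$\mathbb E\,Q_\ell(f-g)\le2S_\ell N^{-1/2}$.

For the lower bound take $d=4N$, $\U=[-\frac12,\frac12]^d$ and
$f(x)=d^{-1}\sum_j\cos(\Omega x_j+\pi/4)$. Let $k\ge2$ and
$H_u(x):=(\partial_i^{k-1}\partial_ju(x))_{i,j\le d}$. If $g\in\Sigma_N$, then
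$H_g(x)$ has rank at most $N$. The matrix $H_f(x)$ is diagonal. The square of
each diagonal entry is at most $\Omega^{2k}/d^2$ and has mean
$\Omega^{2k}/(2d^2)$ over $\U$. Each derivative occurs at most twice in $H_u$,
so the Eckart--Young theorem gives
\begin{equation}\label{eq:pwlower}
 2p_k(f-g)^2\ge\int_\U\|H_f-H_g\|_{\mathrm F}^2\dd x
 \ge\frac{\Omega^{2k}}{d^2}\Big(\frac d2-N\Big)=\frac{\Omega^{2k}}{16N}.
\end{equation}
Taking square roots and summing over $2\le k\le\ell$ with weights $2^{\ell-k}$
gives $\mathcal E_\ell(N)\gtrsim S_\ell N^{-1/2}$ in dimension $4N$.
\end{proof}

By \eqref{eq:pwlower}, every dimension-independent rate for $p_\ell$ on these
classes is at least $\Omega^\ell/\sqrt{32N}$. With such rates,
\cite[Theorem 3.1]{AD} asks for $N\gtrsim\eps^{-2-2\log_2\Omega}$. For
$\Omega>2$ this exceeds the true order by the factor $\eps^{-2}$.

\section{Fr\'echet-Approximation of the Exponential Spectral Barron Space}\label{sec:barron}

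Throughout this section we use the notation
\[
 \nu:=\min\{d+1,2^{d-1}\},\qquad
 R_\ell:=\Big(\frac{\ell\ln\ell}{c\beta}\Big)^{1/\beta},\qquad
 D(\eps):=V_d\Big(\frac{\log_2(1/\eps)\ln\ln(1/\eps)}{c\beta}\Big)^{d/\beta}.
\]
Thus $\nu+1=d+2$ for $d\ge3$ and $\nu+1=d+1$ for $d\le2$. As $\eps\to0$,
\begin{equation}\label{eq:D}
 V_dR_{\ell_\eps}^d\sim V_dR_{\ell_\eps-3}^d\sim D(\eps).
\end{equation}

\begin{theorem}[Optimal Width for the Exponential Spectral Barron Space]\label{thm:main}
Let $d\ge1$, $0<\beta<1$ and $c>0$.
\begin{enumerate}
\item[(1)] For every $\eta>0$ there are $M,\eps_0>0$ such that
$\inf_{g\in\Sigma_{N,M}}d_\V(f-g)\le\eps$ whenever $f\in\K_{\beta,c}$,
$0<\eps<\eps_0$ and $N\ge(1+\eta)D(\eps)/(\nu+1)$.
\item[(2)] There is a single function $f\in\K_{\beta,c}$ with
$\liminf_{\eps\to0}N(\eps;\{f\})/D(\eps)\ge1/(d+2)$.
\end{enumerate}
In particular, $N(\eps;\K_{\beta,c})\asymp D(\eps)$ in every dimension, and
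\[
 \lim_{\eps\to0}\frac{N(\eps;\K_{\beta,c})}{D(\eps)}=\frac1{d+2}
 \qquad\text{for every }d\ge3 .
\]
\end{theorem}

To first order, $R_\ell$ is the radius at which $\omega(\xi)$ overtakes
$|\xi|^\ell$. The number $V_dR_\ell^d$ is the asymptotic real dimension of the
trigonometric polynomials on $\U$ with frequencies up to that radius. The
difficulty in part (1) is to make use of all $d+2$ parameters of each neuron,
for every target. We do this in Section~\ref{sec:expansion}. The two parts are
then proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Expansions Below the Nyquist Density}\label{sec:expansion}

\begin{theorem}[Sub-Nyquist Expansion]\label{thm:expansion}
Let $L>1$ and $0<\tau<1$. There are a constant $C$ and a finite union
$\Lambda\subset\R^d$ of cosets of a lattice, of density
$\frac{2L^d}{\nu+1}(2\pi)^{-d}$, with the following property. For every finite
complex measure $\mu$ on $\R^d$ there are $c_\lambda\in\C$ and
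$v_\lambda\in\R^d$ such that
\[
 \int e_\xi\dd\mu(\xi)=\sum_{\lambda\in\Lambda}c_\lambda e_{\lambda+v_\lambda}
 \ \text{ on }\U,\qquad
 |v_\lambda|\le1,\qquad
 |c_\lambda|\le C\int e^{-|\lambda-\xi|^\tau}\dd|\mu|(\xi).
\]
\end{theorem}

We first solve the linearized problem, then construct a sum over $\Lambda$ that
vanishes on $\U$, and finally perturb this sum. We may assume $\mu\ne0$. All
constants in this subsection are independent of $\mu$.

\paragraph{The frequency set}
Put $q:=2^{d-1}$ and $h:=2L/(\nu+1)$, and fix a bijection
$\iota:\{0,1\}^{d-1}\to\{0,\dots,q-1\}$. Consider the dual lattices
\[
 \Gamma:=\tfrac L2\Z^{d-1}\times h\Z,\qquad
 \Gamma^\perp:=\tfrac{4\pi}L\Z^{d-1}\times\tfrac{2\pi}h\Z,
\]
and define
\[
 \lambda_S:=\Big(\frac{2\pi}LS,\ \frac{2\pi\iota(S)}{qh}\Big),\qquad
 \Lambda:=\bigcup_{S\in\{0,1\}^{d-1}}(\lambda_S+\Gamma^\perp).
\]
The $q$ cosets are disjoint, so $\Lambda$ has density $L^{d-1}h/(2\pi)^d$, as
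claimed. With the distinct roots of unity $z_S:=e^{2\pi i\iota(S)/q}$ we have
\begin{equation}\label{eq:character}
 e_{\lambda_S}\big(\tfrac L2n,hm\big)=(-1)^{S\cdot n}z_S^m,
 \qquad n\in\Z^{d-1},\ m\in\Z .
\end{equation}
Translating $\U$ only multiplies $\mu$ and the $c_\lambda$ by unimodular factors.
We place the cube off center, and introduce two symmetric boxes:
\[
 \U=[-\tfrac12,\tfrac12]^{d-1}\times[-\tfrac1{\nu+1},\tfrac\nu{\nu+1}],\qquad
 \I_t:=[-\tfrac12,\tfrac12]^{d-1}\times[-\tfrac t{\nu+1},\tfrac t{\nu+1}],
 \quad t\in\{1,\nu\}.
\]
Then $\U\cap(-\U)=\I_1$ and $\U\cup(-\U)=\I_\nu$.

\paragraph{A space adapted to the target}
Let $E:=\kappa*|\mu|$. This function is positive, continuous, integrable and
summable over $\Lambda$. Since $|\cdot|^\tau$ is subadditive,
\begin{equation}\label{eq:slow}
 \kappa(\zeta)E(\xi)\le E(\xi-\zeta)\le E(\xi)/\kappa(\zeta).
\end{equation}
As $\int\kappa$ and $\sup_\xi\sum_{\lambda\in\Lambda}\kappa(\xi-\lambda)$ are
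finite, it follows that
\begin{equation}\label{eq:conv}
 \kappa^2*E\lesssim E,\qquad
 \sum_{\lambda\in\Lambda}\kappa(\xi-\lambda)^2E(\lambda)\lesssim E(\xi).
\end{equation}
Let $X$ be the space of functions $F=\int\hat F(\xi)e_\xi\dd\xi$ with continuous
$\hat F$ and $\|F\|_X:=\sup|\hat F|/E<\infty$. The map $F\mapsto F^*$ preserves
this norm. For fixed $\varphi\in\D$, \eqref{eq:gevrey} and \eqref{eq:conv} give
\begin{equation}\label{eq:mult}
 \|\varphi F\|_X\lesssim\|F\|_X,\quad
 \Big\|\varphi\sum_{\lambda}a_\lambda e_\lambda\Big\|_X
 \lesssim\sup_\lambda\frac{|a_\lambda|}{E(\lambda)},\quad
 \Big\|\varphi\int e_\xi\dd\mu\Big\|_X\lesssim1 .
\end{equation}
For compactly supported $G\in X$, Poisson summation reads
\begin{equation}\label{eq:poisson}
 \sum_{\gamma\in\Gamma}e_{\lambda_S}(\gamma)G(x-\gamma)
 =\frac{(2\pi)^d}{\det\Gamma}\sum_{\lambda\in\lambda_S+\Gamma^\perp}\hat G(\lambda)e_\lambda(x).
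\end{equation}
It holds at every $x$, because the left side is a locally finite sum of
continuous functions and the right side converges absolutely.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\mathcal W_0$ be the complex span of the functions $e_{\lambda_S}$, and let
$\mathcal W_1$ be the span of their products with affine functions. Put
\[
 \mathcal G_t:=\big\{(\tfrac L2n,hm):\ n\in\{0,1\}^{d-1},\ m\in\{0,\dots,t-1\}\big\}.
\]
Then $\mathcal W_0$ interpolates arbitrary data on any translate of
$\mathcal G_1$, and $\mathcal W_1$ interpolates arbitrary data on any translate
of $\mathcal G_\nu$.
\end{lemma}

\begin{proof}
Both spaces are translation invariant, so it suffices to consider the grids
themselves. The characters $n\mapsto(-1)^{S\cdot n}$ form a basis of the
functions on $\{0,1\}^{d-1}$. By \eqref{eq:character}, this proves the first
claim.

Fix $S$, and for $1\le j<d$ let $S^j$ be $S$ with its $j$-th digit changed. On
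the grid we have $1-4x_j/L=(-1)^{n_j}$. Hence the functions $e_{\lambda_S}$,
$(x_d/h)e_{\lambda_S}$ and $(1-4x_j/L)e_{\lambda_{S^j}}$ restrict to
$(-1)^{S\cdot n}$ times
\[
 z_S^m,\qquad mz_S^m,\qquad z_{S^j}^m\quad(1\le j<d).
\]
These $d+1$ sequences are a basis of the solutions of the linear recurrence with
characteristic polynomial $(z-z_S)^2\prod_j(z-z_{S^j})$. A linear combination of
them can thus take any values at $m=0,\dots,d$. Since $\nu\le d+1$ and $S$ was
arbitrary, the second claim follows.
\end{proof}

Frequencies can only move in real directions, so the vectors $b_\lambda$ in the
next lemma must be real. This is the reason for placing $\U$ off center.

\begin{lemma}[Linearized Expansion]\label{lem:linear}
Every $F\in X$ can be written on $\U$ as
\begin{equation}\label{eq:linear}
 F(x)=\sum_{\lambda\in\Lambda}(a_\lambda+ib_\lambda\cdot x)e_\lambda(x),
 \qquad|a_\lambda|+|b_\lambda|\lesssim\|F\|_XE(\lambda),
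\end{equation}
where $a_\lambda\in\C$ and $b_\lambda\in\R^d$ depend real-linearly on $F$.
\end{lemma}

\begin{proof}
Fix $L'\in(1,L)$.

\emph{Step 1: complex coefficients.} We claim that for $t\in\{1,\nu\}$ there is
an expansion \eqref{eq:linear} on $L'\I_t$ that is linear in $F$, with
$b_\lambda\in\C^d$, and with $b_\lambda=0$ if $t=1$.

Choose finitely many nonzero $\varphi_j\in\D$ whose sum is one on $L'\I_t$. We
require their supports to have diameter less than the distance from $L'\I_t$ to
the boundary of $L\I_t$. Let $\Gamma_j$ be the set of $\gamma\in\Gamma$ for which
$\gamma+\supp\varphi_j$ meets $L'\I_t$. For any $y\in\supp\varphi_j$, the set
$y+\Gamma_j$ lies in the interior of $L\I_t$. This is an open box with sides
$L,\dots,L,th$. Therefore $\Gamma_j$ is contained in a translate of
$\mathcal G_t$.

By Lemma~\ref{lem:interp} there is $w_j\in\mathcal W_1$ that agrees on $\Gamma_j$
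with the indicator function of $\{0\}$. If $t=1$, we take
$w_j\in\mathcal W_0$. Then
\[
 F(x)=\sum_j\sum_{\gamma\in\Gamma}w_j(\gamma)(\varphi_jF)(x-\gamma),
 \qquad x\in L'\I_t .
\]
Write $w_j(\gamma)=\sum_S(\alpha_{jS}+u_{jS}\cdot\gamma)e_{\lambda_S}(\gamma)$,
and substitute $\gamma=x-(x-\gamma)$ in the affine factors. Apply
\eqref{eq:poisson} to $G=\varphi_jF$ and to $G=x_k\varphi_jF$, $1\le k\le d$.
This gives the expansion, and \eqref{eq:mult} gives the bound on its
coefficients. For $t=1$ all $u_{jS}$ vanish, and so do the $b_\lambda$.

\emph{Step 2: real directions.} Choose $\chi\in\D$ with $\chi=1$ on $\U$ and
$\supp\chi\cap(-\U)\subset L'\I_1$. This is possible because
$\U\cap(-\U)=\I_1$. By Step 1, $F=\sum a'_\lambda e_\lambda$ on $L'\I_1$. Hence
\[
 F_1:=\chi\Big(F-\sum_\lambda a'_\lambda e_\lambda\Big)
\]
vanishes on $-\U$, which means that $F_1^*$ vanishes on $\U$. The function
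$F_2:=F_1+F_1^*$ therefore satisfies $F=\sum a'_\lambda e_\lambda+F_2$ on $\U$.
Moreover $F_2^*=F_2$, and $\|F_2\|_X\lesssim\|F\|_X$ by \eqref{eq:mult}.

Expand $F_2$ by Step 1 on the symmetric box $\I_\nu\supset\U$. Since
\[
 \big((a+ib\cdot x)e_\lambda\big)^*=(\bar a+i\bar b\cdot x)e_\lambda,
\]
averaging this expansion with its image under $*$ replaces all coefficients by
their real parts. Adding $\sum a'_\lambda e_\lambda$ finishes the proof.
\end{proof}

\begin{lemma}[Decomposition of Zero]\label{lem:zero}
There are real numbers $A_\lambda$ with $|A_\lambda|\asymp E(\lambda)$ such that
$\sum_{\lambda\in\Lambda}A_\lambda e_\lambda=0$ on $\U$.
\end{lemma}

\begin{proof}
Let $\delta:=(L-1)/2$. Choose $0\ne\varphi\in\D$ so that
$\psi:=\varphi*\varphi^*$ is supported in $(-\delta,\delta)^d$. Then
$\hat\psi\ge0$. The function $G:=\psi\int E(\xi)e_\xi\dd\xi$ is supported in the
same cube, and $\hat G=\hat\psi*E\asymp E$ by \eqref{eq:gevrey} and
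\eqref{eq:slow}.

Put $x_*:=(0,\dots,0,qh/2)$. The last coordinate of each $\lambda\in\Lambda$ is
an integer multiple of $2\pi/(qh)$, so $e_\lambda(-x_*)=\pm1$. Define
$A_\lambda:=e_\lambda(-x_*)\hat G(\lambda)$. By \eqref{eq:poisson},
\[
 \sum_{\lambda\in\Lambda}A_\lambda e_\lambda(x)
 =\frac{\det\Gamma}{(2\pi)^d}\sum_{\gamma\in\Gamma}
 \Big(\sum_Se_{\lambda_S}(\gamma)\Big)G(x-x_*-\gamma).
\]
Let $x\in\U$ and $\gamma=(\frac L2n,hm)$. If $n\ne0$, one of the first $d-1$
coordinates of $x-x_*-\gamma$ has modulus at least $\delta$, so the term
vanishes. If $n=0$ and $q\nmid m$, the inner sum is $\sum_Sz_S^m=0$. If $n=0$
and $q\mid m$, then $q\ge\nu$ gives
\[
 \Big|x_d-\frac{qh}2-hm\Big|\ge\frac{qh}2-\frac\nu{\nu+1}
 \ge\frac{(L-1)\nu}{\nu+1}\ge\delta,
\]
and the term vanishes again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Let $Z$ be the real Banach space of families
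$z=(a_\lambda,v_\lambda)_{\lambda\in\Lambda}$ in $\C\times\R^d$ with
$\|z\|:=\sup_\lambda(|a_\lambda|+|v_\lambda|)<\infty$. Divide the coefficients in
Lemma~\ref{lem:linear} by the real numbers $A_\lambda$. This gives a real-linear
map $T:X\to Z$ with $\|T\|\lesssim1$ such that $z=TF$ satisfies
\begin{equation}\label{eq:T}
 F=\sum_\lambda A_\lambda(a_\lambda+iv_\lambda\cdot x)e_\lambda\quad\text{on }\U .
\end{equation}
Take $\chi\in\D$ with $\chi=1$ on $\U$. For $\|z\|\le1$ define
\[
 \rho(z):=\chi\sum_\lambda A_\lambda
 \big[(1+a_\lambda)(e_{v_\lambda}-1)-iv_\lambda\cdot x\big]e_\lambda .
\]
Its Fourier transform is
$\sum_\lambda A_\lambda\Theta(a_\lambda,v_\lambda;\xi-\lambda)$, where
\[
 \Theta(a,v;\xi):=(1+a)\big(\hat\chi(\xi-v)-\hat\chi(\xi)\big)+v\cdot\nabla\hat\chi(\xi).
\]
As a function of $(a,v)$, $\Theta$ vanishes at the origin together with its first
derivatives. By \eqref{eq:gevrey}, its second derivatives are
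$O(\kappa(\xi)^2)$ for $|a|+|v|\le1$. Put $F_\mu:=\int e_\xi\dd\mu$. By
\eqref{eq:conv} and \eqref{eq:mult} there is $C_0\ge1$ such that
$\|T(\chi F_\mu)\|\le C_0$ and, on the unit ball of $Z$,
\[
 \|T\rho(z)-T\rho(z')\|\le C_0\max\{\|z\|,\|z'\|\}\,\|z-z'\| .
\]
Let $r:=1/(2C_0)$. Since $\rho(0)=0$, the map
$z\mapsto T(r^2\chi F_\mu-\rho(z))$ sends the closed ball of radius $r$ into
itself and has Lipschitz constant at most $1/2$ there. Let $z$ be its fixed
point. By \eqref{eq:T}, we have on $\U$
\[
 r^2F_\mu=\sum_\lambda A_\lambda(a_\lambda+iv_\lambda\cdot x)e_\lambda+\rho(z)
 =\sum_\lambda A_\lambda(1+a_\lambda)e_{\lambda+v_\lambda}-\sum_\lambda A_\lambda e_\lambda .
\]
The last sum is zero by Lemma~\ref{lem:zero}. The theorem follows with
$c_\lambda:=r^{-2}A_\lambda(1+a_\lambda)$.
\end{proof}

\subsection{The Sufficient Width}\label{sec:upper}

We record two facts that hold for every $\beta>0$. First, the logarithmic
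derivative of $(2+t)^ke^{-ct^\beta}$ is at most $(k-c\beta t^\beta)/t$. Thus
\begin{equation}\label{eq:tail}
 \sup_{t\ge R}\,(2+t)^ke^{-ct^\beta}=(2+R)^ke^{-cR^\beta}
 \qquad\text{for }0\le k\le c\beta R^\beta .
\end{equation}
Second, let $R=aR_\ell$ with fixed $a>1$, and let $\ell\to\infty$. Then
eventually $\ell\le c\beta R^\beta$, and
\begin{equation}\label{eq:small}
 \sum_{k=0}^\ell2^{\ell-k}(2+R)^ke^{-cR^\beta}
 \le(\ell+1)(2+R)^\ell e^{-cR^\beta}
 =e^{(1-a^\beta+o(1))(\ell\ln\ell)/\beta}\to0 .
\end{equation}

\begin{proposition}[Simultaneous Approximation]\label{prop:simult}
Let $0<\beta<1$ and $\eta>0$. There are $M,C,R_*$ with the following property.
For all $f\in\K_{\beta,c}$ and $R\ge R_*$ there is $g\in\Sigma_{N,M}$ with
\[
 N\le\frac{1+\eta}{\nu+1}V_dR^d
 \qquad\text{and}\qquad
 p_k(f-g)\le C(2+R)^ke^{-cR^\beta}\quad\text{for all }0\le k\le c\beta R^\beta .
\]
\end{proposition}

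\begin{proof}
Choose an extension with $\int\omega|\hat f_e|\le2$. The function $f$ is real and
$\re(ae_\xi)=\re(\bar ae_{-\xi})$. Hence $f=\re\int e_\xi\dd\mu$ for a measure
$\mu$ on the half-space $\{\xi_d\ge0\}$ with $\int\omega\dd|\mu|\le2$. Apply
Theorem~\ref{thm:expansion} with $\tau\in(\beta,1)$. Submultiplicativity gives
\begin{equation}\label{eq:coeff}
 \sum_\lambda\omega(\lambda)|c_\lambda|
 \lesssim\int\omega(\xi)\sum_\lambda(\omega\kappa)(\lambda-\xi)\dd|\mu|(\xi)\lesssim1 .
\end{equation}
In particular, the expansion converges in every $p_k$.

Fix $\delta>0$, and let $g$ be the real part of the partial sum over
$|\lambda|\le R$, $\lambda_d\ge-\delta R$. By \eqref{eq:coeff}, the moduli of
its coefficients have a bounded sum. Since $\Lambda$ is periodic, the number of
terms is
\[
 \frac{2L^d}{\nu+1}\Big(\frac12+O(\delta)+o(1)\Big)V_dR^d\qquad(R\to\infty).
\]
This is within the required bound if $L-1$ and $\delta$ are small and $R$ is
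large.

By \eqref{eq:atom}, \eqref{eq:tail} and \eqref{eq:coeff}, the terms with
$|\lambda|>R$ contribute at most $C(2+R)^ke^{-cR^\beta}$ to $p_k(f-g)$. There are
$O(R^d)$ other omitted terms, and their indices have distance at least
$\delta R$ from the support of $\mu$. They contribute at most
$C(2+R)^kR^de^{-(\delta R)^\tau}$, which obeys the same bound because
$\tau>\beta$. None of the constants depends on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(1)]
Choose $\eta'>0$ with $(1+\eta')^{d+1}<1+\eta$. Apply
Proposition~\ref{prop:simult} with $\eta'$ and $R=(1+\eta')R_\ell$. By
\eqref{eq:small} we have $Q_\ell(f-g)\le1$ for all large $\ell$, uniformly in
$f\in\K_{\beta,c}$. The claim follows from \eqref{eq:D} and
Theorem~\ref{thm:abstract}, applied to the classes $\Sigma_{N,M}$.
\end{proof}

\subsection{The Necessary Width}\label{sec:lower}

We return to $\U=[0,1]^d$. Let $\mathbb H\subset\Z^d\setminus\{0\}$ contain
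exactly one element of each pair $\pm k$. Let $t_k$, $k\in\mathbb H$, be
independent and uniformly distributed in the complex unit disc.

\begin{lemma}[Distance of a Random Series from the Networks]\label{lem:random}
For $0<\eta<1$ there is $B=B(d,\eta)$ with the following property. Let $n\ge2$
and $N\ge1$ be integers, and let $K\subset\mathbb H\cap[-n,n]^d$ satisfy
$(d+2)N\le2(1-\eta)|K|$. Let $s_k>0$ be summable over $\mathbb H$, and put
$F:=\sum_{k\in\mathbb H}s_k\re(t_ke_{2\pi k})$. Then, with probability at least
$1-2^{-|K|}$,
\[
 \inf_{g\in\Sigma_N}\|F-g\|_{L^2(\U)}\ge n^{-B}\min_{k\in K}s_k .
\]
\end{lemma}

On an equispaced grid, the values of a network are polynomials in suitable
parameters. For this reason no bound on the weights is needed.

\begin{proof}
By scaling we may assume $\min_Ks_k=1$. Put $m:=2|K|$, $P:=(d+2)N$ and
$\delta:=n^{-B}\le1$. Let $Y:=(2n+1)^{-1}\{0,\dots,2n\}^d$, and let $\|u\|_Y$ be
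the root mean square of $u$ over $Y$. We first bound the probability of the event
\[
 \mathcal A:=\Big\{\inf_{g\in\Sigma_N}\|F-g\|_Y<2\delta\Big\}.
\]

For $k\in K$ define $\tilde u_k:=2|Y|^{-1}\sum_{x\in Y}u(x)e_{-2\pi k}(x)$, so
that $|\tilde u_k|\le2\|u\|_Y$. The elements of $K\cup(-K)$ are distinct modulo
$2n+1$. Hence $\tilde F_k=s_kt_k+y_k$, where $y_k$ depends only on the variables
$t_{k'}$ with $k'\notin K$. We condition on these variables.

At the grid point $j/(2n+1)$, a neuron has the value
$\re(a\zeta_1^{j_1}\cdots\zeta_d^{j_d})$ with $a\in\C$ and $|\zeta_l|=1$. The
inequality in $\mathcal A$ is strict, so we may assume $\zeta_l\ne-1$. Write
$\zeta_l=(1+i\theta_l)/(1-i\theta_l)$ with $\theta_l\in\R$, and absorb
$\prod_l(1-i\theta_l)^{-2n}$ into $a$. The value becomes
\[
 \re\Big(a\prod_{l=1}^d(1+i\theta_l)^{j_l}(1-i\theta_l)^{2n-j_l}\Big),
\]
which is a polynomial of degree at most $2nd+1$ in $d+2$ real variables.
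Consequently $\Psi:=((\tilde g_k-y_k)/s_k)_{k\in K}$ is a polynomial map
$\R^P\to\C^K=\R^m$ of at most this degree. On $\mathcal A$, the vector
$(t_k)_{k\in K}$ is within $4\delta$, in the maximum norm, of a point of
$\Psi(\R^P)\cap[-5,5]^m$.

Apply Proposition~\ref{prop:warren} to the polynomials $\Psi_l-j\delta$, where
$1\le l\le m$ and $j\in\Z$, $|j|\le\lceil5/\delta\rceil$. Their number lies
between $m\ge P$ and $13m/\delta$, and $m\le(2n+1)^d$. Points of
$\Psi(\R^P)\cap[-5,5]^m$ with the same sign pattern lie in one cube of side
$\delta$. This set is thus covered by at most $(n^C/\delta)^P$ such cubes, where
$C=C(d)$. The density of $(t_k)_{k\in K}$ is at most one, and $P\le(1-\eta)m$.
Therefore
\[
 \mathbb P(\mathcal A)\le(n^C/\delta)^P(9\delta)^m\le(9n^C\delta^\eta)^m\le2^{-m},
\]
provided that $B$ is large in terms of $d$ and $\eta$.

Finally, suppose that $\|F-g\|_{L^2(\U)}<\delta$ for some $g\in\Sigma_N$. The
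mean of $\|(F-g)(\cdot+y)\|_Y^2$ over $y\in[0,\frac1{2n+1}]^d$ equals
$\|F-g\|_{L^2(\U)}^2$, and $\Sigma_N$ is translation invariant. By Markov's
inequality, $\mathcal A$ holds for $F(\cdot+y)$ for at least three quarters of
these $y$. For each fixed $y$, the function $F(\cdot+y)$ has the same
distribution as $F$. By Fubini's theorem, our supposition has probability at most
$\frac43\,2^{-m}\le2^{-|K|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(2)]
Consider the random function
\begin{equation}\label{eq:randomf}
 f:=\sum_{k\in\mathbb H}\sigma_k\re(t_ke_{2\pi k}),
 \qquad\sigma_k:=\frac{a\,|k|^{-d-1}}{\omega(2\pi k)} .
\end{equation}
Take $\tau\in(\beta,1)$ and $\chi\in\D$ with $\chi=1$ on $\U$. The extension
$\chi f$ shows that
$\|f\|_{\mathcal B_{\beta,c}}\le a\sum_k|k|^{-d-1}\int\omega|\hat\chi|$. We fix
$a>0$ so small that every realization belongs to $\K_{\beta,c}$.

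Fix $0<\eta<1/2$. For large $\ell$ put $j:=\lfloor\ell/2\rfloor$ and
\[
 K_\ell:=\{k\in\mathbb H:\ \eta R_\ell\le|2\pi k|\le(1-\eta)R_\ell\},\qquad
 N_\ell:=\Big\lfloor\frac{2(1-\eta)|K_\ell|}{d+2}\Big\rfloor .
\]
Then $2|K_\ell|\sim((1-\eta)^d-\eta^d)V_dR_\ell^d$. The operator $(-\Delta)^j$
maps $\Sigma_N$ into itself, and $\|\Delta^ju\|_{L^2(\U)}\le d^jp_\ell(u)$. The
function $F=(-\Delta)^jf$ has the form required in Lemma~\ref{lem:random}, with
$s_k=|2\pi k|^{2j}\sigma_k$. For $k\in K_\ell$,
\begin{equation}\label{eq:large}
\begin{split}
 \ln s_k&\ge(\ell-1)\ln(\eta R_\ell)-c(1-\eta)^\beta R_\ell^\beta-O(\ln\ell)\\
 &=\big(1-(1-\eta)^\beta+o(1)\big)\frac{\ell\ln\ell}\beta .
\end{split}
\end{equation}
Apply the lemma with $n=\lceil R_\ell\rceil$. The failure probabilities
$2^{-|K_\ell|}$ are summable. By the Borel--Cantelli lemma, almost surely for all
large $\ell$,
\[
 \inf_{g\in\Sigma_{N_\ell}}Q_\ell(f-g)
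 \ge\inf_{g\in\Sigma_{N_\ell}}p_\ell(f-g)
 \ge d^{-j}n^{-B}\min_{K_\ell}s_k>1 .
\]
Hence $n_\ell(\{f\})>N_\ell$ for all large $\ell$. Let $\eta\to0$ along a
sequence. Then almost surely
$\liminf_\ell n_\ell(\{f\})/(V_dR_\ell^d)\ge1/(d+2)$.
Theorem~\ref{thm:abstract} and \eqref{eq:D} complete the proof.
\end{proof}

\begin{remark}[Prescribed Frequencies]
A real linear space $W\subset\V$ that approximates $\K_{\beta,c}$ with error
$\eps$ has dimension at least $(1-o(1))D(\eps)$. Indeed, suppose that
$\dim W<2|K_\ell|$. In \eqref{eq:randomf} we can choose $(t_k)$ supported in
$K_\ell$, with $\max|t_k|=1$, so that $\Delta^jf$ is orthogonal to $\Delta^jW$ in
$L^2(\U)$. For large $\ell$, \eqref{eq:large} gives
$\inf_{g\in W}p_\ell(f-g)\ge d^{-j}\min_{K_\ell}s_k/\sqrt2>1$, and we conclude as
above. Networks with $N$ prescribed frequencies lie in a space of dimension at
most $2N$, so they need $N\ge(\frac12-o(1))D(\eps)$.
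\end{remark}

The same estimates identify the best exponent in \cite[Theorem 2]{SX}.

\begin{corollary}[Optimal Exponent in a Fixed Sobolev Norm]
Let $d\ge3$, $0<\beta<1$, $c>0$, and let $m\ge0$ be an integer. Then
\[
 \lim_{N\to\infty}N^{-\beta/d}\,
 \ln\sup_{f\in\K_{\beta,c}}\inf_{g\in\Sigma_N}\|f-g\|_{H^m(\U)}
 =-c\Big(\frac{d+2}{V_d}\Big)^{\beta/d}.
\]
\end{corollary}

\begin{proof}
Fix $0<\eta<1$. Proposition~\ref{prop:simult} with $(1+\eta)V_dR^d=(d+2)N$ bounds
the error above by $C(2+R)^me^{-cR^\beta}$. For the lower bound let instead
$V_dR^d=(1+\eta)(d+2)N$. Apply Lemma~\ref{lem:random} with parameter $\eta/2$ to
\eqref{eq:randomf}, taking $K=\{k\in\mathbb H:|2\pi k|\le R\}$ and
$n=\lceil R\rceil$. For large $N$, some realization has $L^2$-error at least
$R^{-C}e^{-cR^\beta}$. Take logarithms and let $\eta\to0$.
\end{proof}

\appendix

\section{The Analytic Range}\label{app:analytic}

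The approximation results of \cite{AD,SX} for $\mathcal B_{\beta,c}(\U)$ exclude
$\beta\ge1$. In this range the order of Theorem~\ref{thm:main} persists at
$\beta=1$ and then stops depending on $\beta$. The proof uses two classical
devices, moment matching by Carath\'eodory's theorem and Sylvester's rank bound
for moment matrices.

\begin{theorem}[Optimal Order for $\beta\ge1$]
Let $d\ge1$ and $c>0$. As $\eps\to0$,
\[
 N(\eps;\K_{1,c})\asymp\big(\ln(1/\eps)\ln\ln(1/\eps)\big)^d,
 \qquad
 N(\eps;\K_{\beta,c})\asymp\big(\ln(1/\eps)\big)^d\quad\text{for }\beta>1 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:abstract} it suffices to show that $n_\ell(\K_{\beta,c})$ has
order $(\ell\ln\ell)^d$ for $\beta=1$ and order $\ell^d$ for $\beta>1$.

\emph{Upper bounds.} Write $f=\re\int e_\xi\dd\mu$ with
$\int\omega\dd|\mu|\le2$. Let $R:=2R_\ell$, and let $f_R$ be the part of this
integral over $|\xi|\le R$. By \eqref{eq:atom}, \eqref{eq:tail} and
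\eqref{eq:small}, $Q_\ell(f-f_R)\to0$ uniformly in $f$.

Let $n>\ell$. The Taylor polynomials of degree less than $n$ at the origin of the
neurons $a\cos(\xi\cdot x+b)$, with $|a|\le2$ and $|\xi|\le R$, form a compact
set in a space of dimension at most $n^d$. The Taylor polynomial of $f_R$ lies in
its convex hull. By Carath\'eodory's theorem, some $g\in\Sigma_{n^d+1,2}$ with
frequencies in $|\xi|\le R$ has the same Taylor polynomial. For
$|\alpha|\le\ell$, Taylor's theorem gives on $\U$
\[
 |\partial^\alpha(f_R-g)|
 \le4R^{|\alpha|}\frac{(\sqrt d\,R)^{n-|\alpha|}}{(n-|\alpha|)!},
 \qquad\text{hence}\qquad
 Q_\ell(f_R-g)\le C^\ell\frac{(\sqrt d\,R)^n}{(n-\ell)!}.
\]
For $\beta=1$ take $n=\lceil A\ell\ln\ell\rceil$, with $A>1$ so large that
$n-\ell\ge e^2\sqrt d\,R$. The bound is then at most
$(C\sqrt d\,R)^\ell e^{\ell-n}=e^{(1-A+o(1))\ell\ln\ell}$. For $\beta>1$ take
$n=A\ell$ with an integer $A>\beta/(\beta-1)$. The bound is then
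$e^{(A/\beta-A+1+o(1))\ell\ln\ell}$. In both cases it tends to zero.

\emph{Lower bound for $\beta=1$.} In \eqref{eq:randomf} choose $a$ with
$\sum_k\sigma_k\omega(2\pi k)\le1/2$. Let $\hat\phi$ be smooth, even,
nonnegative and compactly supported, with $\phi(0)=1$. For small $\delta$, the
function $\phi(\delta\,\cdot)f$ belongs to $\K_{1,c}$, because $\omega$ is
submultiplicative. It tends to $f$ in every $p_k$ as $\delta\to0$. Hence
$n_\ell(\K_{1,c})\ge n_\ell(\{f\})$. The estimate of $n_\ell(\{f\})$ in
Section~\ref{sec:lower} did not use $\beta<1$, and it gives
$n_\ell(\{f\})\gtrsim R_\ell^d$ for almost every realization.

\emph{Lower bound for $\beta>1$.} Fix $f\in\K_{\beta,c}$ with an extension whose
Fourier transform $\hat f$ is smooth, even, nonnegative, compactly supported and
positive on $[-1,1]^d$. For $k\ge1$ put
\[
 H(u):=\big(i^{-|\alpha+\alpha'|}\partial^{\alpha+\alpha'}u(0)\big)_{|\alpha|,|\alpha'|\le k}.
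\]
Since $H(e_\xi)=(\xi^{\alpha+\alpha'})$ has rank one, $H(g)$ has rank at most
$2N$ for $g\in\Sigma_N$. The quadratic form of $H(f)$ maps the coefficient vector
of a polynomial $\pi$ to $\int|\pi|^2\hat f\gtrsim\int_{[-1,1]^d}|\pi|^2$. The
coefficients of the orthonormal Legendre polynomials grow at most exponentially
in the degree. Hence the least eigenvalue of $H(f)$ is at least $C^{-k}$.

If $2N<\binom{k+d}d$, then $H(g)$ is singular, so $H(f-g)$ has operator norm at
least $C^{-k}$. The embedding $H^d(\U)\subset C(\U)$ then gives
$p_{2k+d}(f-g)\ge C_1^{-k}$, with $C_1$ independent of $k$ and $g$. Take
$k=\lfloor\theta\ell\rfloor$ with a small fixed $\theta>0$. For large $\ell$ we
obtain $Q_\ell(f-g)\ge2^{\ell-2k-d}C_1^{-k}\ge2$. Therefore
$n_\ell(\K_{\beta,c})\ge\frac12\binom{k+d}d\gtrsim\ell^d$.
\end{proof}

\end{document}
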